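# THE CHVÁTAL RANK OF CLIQUE TREE INEQUALITIES AND THE TREE-DEPTH OF THE HANDLE GRAPH

Claude

*Autonomous unpublished manuscript*

Grötschel and Pulleyblank proved that clique tree inequalities are valid for the travelling salesman problem by removing one handle at a time and rounding. The best order of removal gives a cutting-plane proof whose depth is the tree-depth $\tau$ of the *handle graph*, in which two handles are adjacent if they meet a common tooth. We ask whether any cutting-plane proof is shallower.

We show that the Chvátal rank and the split rank both equal $\tau$ in three settings. For the graphical relaxation this holds for every clique tree that omits a city. For the monotone subtour relaxation it holds under explicit conditions on the sizes of the cliques. For the subtour relaxation itself it holds under the same conditions, provided enough cities lie outside the clique tree. An example on 16 cities shows that the conditions on the cliques cannot simply be dropped.

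## 1. Introduction and notation

The clique tree inequalities of Grötschel and Pulleyblank (1986) are one of the principal classes of facets of the symmetric travelling salesman polytope. Their validity is proved by induction: a handle is removed, the inequalities of the remaining parts are combined, and the result is rounded. Any handle will do. The choice does affect the depth of the proof, however, since different parts can be treated in parallel. If the handles are removed in the best order, is this a cutting-plane proof of least possible depth?

We have three aims. The first is to observe that the depth of this proof is a familiar graph parameter, the tree-depth (§3). The second and main one is to show that, under the hypotheses of Theorem 2.5, no derivation by Chvátal cuts or even by split cuts does better (§§4–6). The third is to show that very small teeth can permit a shortcut (§6).

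The nodes of $K_n=[V,E]$ are called *cities*. For a node set $W$ of a graph, $E(W)$ is the set of edges inside $W$, and the *cut* $\delta(W)$ is the set of edges leaving $W$. We write $x(F)$ for $\sum_{e\in F}x_e$, and $x(A:B)$ for the sum over the edges between disjoint sets $A$ and $B$. A set $W$ and its cut are *odd* or *even* according to the parity of $|\delta(W)|$. This is also the parity of the number of nodes of odd degree in $W$.

The *tree-depth* of the empty graph is $0$. For a nonempty connected graph it is $\operatorname{td}(\Gamma)=1+\min_v\operatorname{td}(\Gamma-v)$, and for a disconnected graph it is the maximum over the components; cf. Nešetřil and Ossona de Mendez (2006). It does not increase on passing to a subgraph.

Let $Q$ be a rational polyhedron. Its *Chvátal closure* (Chvátal 1973) is obtained by adding $c^{T}z\ge\lceil\alpha\rceil$ whenever $c$ is integral and $c^{T}z\ge\alpha$ is valid for $Q$. Its *split closure* (Cook, Kannan and Schrijver 1990) is

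$$Q^{[1]}=\bigcap_{c\text{ integral}}\operatorname{conv}\{z\in Q: c^{T}z\in\mathbb Z\}.\tag{1.1}$$

We write $Q^{[\ell]}$ for the $\ell$th iterate, with $Q^{[0]}=Q$. The *Chvátal rank* or *split rank* of an inequality is the number of iterations of the respective closure needed to make it valid. The split rank never exceeds the Chvátal rank.

## 2. Clique trees and their rank

We consider three relaxations of the travelling salesman problem. In each, $W$ ranges over the nonempty proper subsets of $V$.

- The *monotone subtour relaxation* $\tilde P^n$ is given by $x\ge0$, $x(\delta(v))\le2$ and $x(E(W))\le|W|-1$.
- The *subtour relaxation* $P^n$ is the face of $\tilde P^n$ on which $x(\delta(v))=2$ for all $v$.
- The *graphical relaxation* $G^n$ consists of the pairs $(x,y)$ with $x\ge0$, $x(\delta(v))=2y_v$ and $x(\delta(W))\ge2$. Its integral points are the closed walks through all cities studied by Cornuéjols, Fonlupt and Naddef (1985).

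In the first two cases put $y_v=1$ for all $v$. Define $d(W)=2y(W)-2x(E(W))$. On all three relaxations we have, for disjoint $A$ and $B$,

$$d(W)\ge2,\qquad d(W)\ge x(\delta(W)),\qquad d(A)+d(B)-d(A\cup B)=2x(A:B).\tag{2.1}$$

On $P^n$ and $G^n$ we have $d(W)=x(\delta(W))$.

**Definition 2.2.** A *clique tree* $C$ consists of $r\ge1$ pairwise disjoint sets of cities, the *handles*, and $s$ pairwise disjoint sets of cities, the *teeth*. Both are called *cliques*, and they satisfy the following.

(1) The intersection graph of the cliques is a tree.

(2) Each handle meets an odd number of teeth, and at least three.

(3) Each tooth has a *private* city, that is, a city in no other clique.

A tooth is *pendent* if it meets only one handle. The tree has $r+s-1$ edges, so (2) shows that $s$ is odd and $s\ge2r+1$. The *clique tree inequality* is

$$f_C:=\sum_{K\text{ a clique of }C}d(K)\ \ge\ 2r+3s-1.\tag{2.3}$$

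When all $y_v=1$, this is a rearrangement of inequality (2.17) of Grötschel and Pulleyblank (1986).

We recall what is known about its rank. Combs, the case $r=1$, have rank one. Grötschel and Pulleyblank noted that the rank is at least two when $r\ge2$, and suggested that it grows with $r$, though not linearly. Boyd and Pulleyblank (1991) related questions of rank to optimization over $P^n$. Hartmann, Queyranne and Wang (1999) gave conditions under which such an optimization certifies rank at least two. Chvátal, Cook and Hartmann (1989) proved that the rank of clique tree inequalities is unbounded, and that $P^n$ needs at least $\lfloor n/8\rfloor$ rounds to reach its integer hull. Cook and Dash (2001) extended the latter bound to a stronger operator. We know of no earlier formula for the rank of (2.3).

The *handle graph* $\Gamma(C)$ has the handles as nodes, two being adjacent if they meet a common tooth. Put $\tau=\operatorname{td}(\Gamma(C))$.

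**Definition 2.4.** A clique tree is *ample* if

(1) no handle that meets exactly three teeth has exactly one private city, and

(2) every nonpendent tooth has exactly two nonprivate cities or at least $16\tau^3$ private cities.

If $\Gamma(C)$ is a tree, the smallest clique tree with the same intersection graph as $C$ is ample. Every clique tree can be made ample by adding private cities to cliques that already have some.

**Theorem 2.5.** *Let $C$ be a clique tree in $K_n$. Inequality* (2.3) *has Chvátal rank at most $\tau$ with respect to each of $G^n$, $\tilde P^n$ and $P^n$. Its Chvátal rank and its split rank both equal $\tau$*

(a) *with respect to $G^n$, if some city lies outside $C$;*

(b) *with respect to $\tilde P^n$, if $C$ is ample;*

(c) *with respect to $P^n$, if $C$ is ample and at least $12\tau^2s$ cities lie outside $C$.*

Every connected graph whose blocks are complete is a handle graph: take a tooth for each block and add pendent teeth as needed. A path on $r$ handles has $\tau=\lceil\log_2(r+1)\rceil$. For $2\le m\le r$, the graph $K_m$ with $r-m$ leaves attached at one node has $\tau=m$. Hence, for $n$ large, each of $2,3,\dots,r$ is the rank of a clique tree inequality with $r$ handles. So the rank need not grow with the number of handles, and it can also grow linearly.

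The lower bound uses a family of half-integral points, each protected from one round of cuts by other members of the family. This method goes back to Chvátal, Cook and Hartmann (1989). See Buresh-Oppenheim et al. (2006) for its formulation as a game, and Cornuéjols and Li (2002) and Dash and Dubey (2021) for split cuts. The "chords" of §5, which conceal subtours for many rounds, adapt the idea behind the $\lfloor n/8\rfloor$ bound. What makes the present bound exact is Proposition 4.6.

## 3. Splitting at handles, the upper bound

The following is the validity proof of Grötschel and Pulleyblank (1986, Theorem 3.7), with the handle chosen optimally.

**Proposition 3.1.** *Inequality* (2.3) *has Chvátal rank at most $\tau$ with respect to each of the three relaxations.*

*Proof.* We use induction on $\tau$. As the base case we admit a single tooth $T$, with $r=\tau=0$ and $s=1$. Then (2.3) reads $d(T)\ge2$.

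Otherwise choose a handle $H$ with $\operatorname{td}(\Gamma(C)-H)=\tau-1$, and let $T_1,\dots,T_m$ be the teeth meeting it. Removing $H$ from the list of cliques leaves clique trees $C_1,\dots,C_m$, where $C_i$ contains $T_i$ and has $r_i$ handles and $s_i$ teeth. Let $\bar C_i$ arise from $C_i$ by replacing $T_i$ with $T_i\setminus H$. By induction the inequalities of $C_i$ and $\bar C_i$ hold after $\tau-1$ rounds. By (2.1),

$$2d(H)\ge\sum_i2x(T_i\cap H:T_i\setminus H)=\sum_i\bigl(d(T_i\cap H)+d(T_i\setminus H)-d(T_i)\bigr).$$

Therefore, after $\tau-1$ rounds,

$$2f_C\ge\sum_i\bigl(f_{C_i}+f_{\bar C_i}+d(T_i\cap H)\bigr)\ge\sum_i(4r_i+6s_i)=4(r-1)+6s.$$

The affine function $f_C/2$ has integral coefficients and is at least $r-1+3s/2$. As $s$ is odd, one rounding gives (2.3). ∎

## 4. Odd cuts and obstructions

This section is purely combinatorial. In §5 a round of split cuts will amount to naming an odd cut in an auxiliary graph, to which we must respond by deleting one of its edges. Here we show that a harmless response exists.

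A *diagram* is a loopless multigraph $D$ with a root $\infty$ such that $D-\infty$ is a forest, together with an even *threshold* $k(v)\ge2$ for every node $v\neq\infty$. When an edge is subdivided, the new node receives threshold $2$. In this section node sets do not contain $\infty$, so connected sets induce subtrees.

**Definition 4.1.** An *obstruction* consists of a nonempty set of nodes, called *joints*, and a family of pairwise disjoint odd connected sets containing no joints, called *hubs*, such that

(1) every edge leaving a hub ends at a joint;

(2) every joint $u$ is incident with fewer than $k(u)$ *free* edges, meaning edges that do not come from a hub;

(3) the hubs, the joints and the edges leaving hubs form a connected graph.

Its *depth* is the tree-depth of the graph on the hubs in which two hubs are adjacent if they have edges to a common joint. A diagram is *$\ell$-safe* if it has no obstruction of depth at most $\ell$.

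Thus a diagram is $0$-safe exactly when every $v\ne\infty$ has degree at least $k(v)$.

Let $D(C)$ be the intersection tree of $C$, with a root joined to every tooth by one edge. Put $k(T)=2$ for each tooth and $k(H)=\deg(H)-1$ for each handle.

**Lemma 4.2.** *The diagram $D(C)$ is $(\tau-1)$-safe.*

*Proof.* Consider any obstruction. No hub contains a tooth, because teeth are adjacent to $\infty$. So every hub is a single handle. No handle is a joint, since all its edges would be free. So every joint is a tooth. Its edge to $\infty$ is free, and hence all handles meeting it are hubs. All teeth meeting these handles are in turn joints. The obstruction is therefore all of $C$, and has depth $\tau$. ∎

For the rest of this section let $D$ be $\ell$-safe, with $\ell\ge1$. An edge $e$ is *held at* its end $p$ if $D-e$ has an obstruction of depth less than $\ell$ that contains $p$, as a joint or within a hub. By (3), such an obstruction lies on $p$'s side of $e$ in the forest and does not contain the other end of $e$.

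Let $F$ be the set of edges held at some end. An obstruction of $D-e$ containing neither end of $e$ is an obstruction of $D$. Hence

$$D-e\text{ is }(\ell-1)\text{-safe for every }e\notin F.\tag{4.3}$$

For an edge of $\delta(S)$ we speak of its *inner* and *outer* ends.

**Lemma 4.4.** *No odd connected set $S$ has all edges of $\delta(S)$ held at their outer ends.*

*Proof.* Suppose otherwise. For each $e\in\delta(S)$ let $X_e$ be an obstruction of $D-e$, of depth less than $\ell$, containing the outer end $q_e$. The $X_e$ lie in different components of $D-\infty-S$.

Let $S^*$ be the union of $S$ and those hubs that contain some $q_e$. Each such hub replaces one edge of $\delta(S)$ by an odd number of edges. So $S^*$ is odd and connected, and all edges leaving it end at joints. Together with the other hubs and all joints of the $X_e$, it forms an obstruction of $D$.

Deleting $S^*$ from the graph on the hubs leaves a subgraph of the disjoint union of the corresponding graphs of the $X_e$. The depth is thus at most $\ell$, a contradiction. ∎

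**Lemma 4.5.** *If $e$ is held at $p$, there is an even connected set $Z\ni p$ with $e\in\delta(Z)\subseteq F$, such that every edge of $\delta(Z)$ not incident with $p$ is held at its outer end.*

*Proof.* Let $X$ be an obstruction of $D-e$, of depth less than $\ell$, containing $p$. Suppose $f$ leads from a hub of $X$ to a joint $u$, in the direction away from $p$. The part of $X$ beyond $f$ is an obstruction of $D-f$, so $f$ is held at $u$.

If $p$ lies in a hub, let $Z$ be that hub. It is odd in $D-e$, hence even in $D$, and the preceding remark applies to every edge of $\delta(Z)$ other than $e$.

Suppose $p$ is a joint. It has exactly $k(p)-1$ free edges in $D-e$, since otherwise $X$ would be an obstruction of $D$. Together with $e$ these are $k(p)$ edges. Deleting any one of them from $D$ makes $X$ an obstruction, so all belong to $F$. Let $Z$ consist of $p$ and the hubs adjacent to it. Then $\delta(Z)$ consists of these $k(p)$ edges and an even number of edges from each of these hubs. The remark applies to the latter edges, and $Z$ is even because $k(p)$ is even. ∎

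**Proposition 4.6.** (a) *No odd cut of $D$ is contained in $F$.*

(b) *If subdividing $e$ gives a diagram that is not $(\ell-1)$-safe, then $D$ has an odd cut $J$ with $e\in J\subseteq F\cup\{e\}$.*

*Proof.* (a) Suppose that $F$ contains an odd cut. Then some component $S_0$ of $D-F$, not containing $\infty$, is odd.

Consider any odd connected set $S$ with $\delta(S)\subseteq F$. Call an edge of $\delta(S)$ *exceptional* if it is not held at its outer end. By Lemma 4.4 there is an exceptional edge $e$. It is held at its inner end $p$. Take $Z$ from Lemma 4.5. As $S$ is odd and $Z$ is even, one of $S\setminus Z$ and $Z\setminus S$ has an odd component $S'$.

The set $S\cap Z$ induces a subtree containing $p$, so exactly one edge $e'$ joins it to $S'$. This edge lies in $\delta(S)\cup\delta(Z)\subseteq F$. The other edges of $\delta(S')$ are not incident with $p$. They lie in $\delta(S)$ if $S'\subseteq S$, and in $\delta(Z)$ if $S'\subseteq Z$. So $\delta(S')\subseteq F$. Moreover, if $S\subseteq Z$, or if $e$ is the only exceptional edge of $S$, then no edge other than $e'$ is exceptional for $S'$. By Lemma 4.4, $e'$ is then exceptional.

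Apply this first to $S_0$. We have $S_0\subseteq Z$, because $S_0$ is connected in $D-F$ and $\delta(Z)\subseteq F$. We obtain a set with exactly one exceptional edge, which is an edge of the forest $D-\infty$.

Among all such sets $S$, with exceptional edge $e$, choose one for which the component of $D-\infty-e$ containing $S$ is smallest. The construction gives another such set $S'$, with exceptional edge $e'$. Its component is contained in the previous one and omits $p$. This is a contradiction.

(b) Let $u$ be the new node, and let $X$ be an obstruction of depth less than $\ell$ in the subdivided diagram. If $u$ is not in $X$, then $X$ is an obstruction of $D$. If $u$ lies in a hub, that hub is not the even set $\{u\}$, and suppressing $u$ gives an obstruction of $D$ of the same depth. Both cases are impossible.

So $u$ is a joint. Since $k(u)=2$, one of its edges comes from a hub $Y$. In $D$ the cut $J=\delta(Y)$ is odd and contains $e$. For every other $f\in J$, the part of $X$ beyond $f$ is an obstruction of $D-f$. Hence $f\in F$. ∎

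## 5. Tree-depth is a lower bound

We now turn diagrams into points of the subtour relaxation. Two simple lemmas precede the main proof.

A *network* $N$ is a multigraph with a cyclic order of the edge-ends at each node. Loops are allowed, but the two ends of a loop are never consecutive. Every node has degree two or odd degree at least three. Nodes of the second kind are called *live*.

The **edges** of $N$ play the part of cities. Define $x^N$ by adding $\frac12$ to $x_{ef}$ each time an end of $f$ directly follows an end of $e$. A node of degree two thus contributes $1$ to its pair of edges. Every city receives four half units, so the degree equations hold.

**Lemma 5.1.** *Suppose that $N$ without its loops is 2-connected, and that both arcs of the cyclic order between the ends of any loop contain an end of a nonloop edge. Then $x^N$ lies in the subtour relaxation.*

*Proof.* Let $W$ be a nonempty proper set of edges of $N$. Each node meeting both $W$ and its complement contributes at least $1$ to $x^N(\delta(W))$. If both contain nonloop edges, 2-connectivity gives two such nodes. Otherwise one of them consists of loops. At the node of such a loop the cyclic order passes between $W$ and its complement at least four times, which contributes at least $2$. ∎

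To *stretch* a city is to replace it by a path of cities with value $1$ on each edge, sharing its four half units equally between the two tips of the path. The new cities belong to the same cliques as the old one.

**Lemma 5.2.** *Stretching preserves membership in the subtour relaxation and the value of $f_C$.*

*Proof.* The second assertion is clear. For the first it suffices, by iteration, to replace a city by two cities $z_1,z_2$. Only cuts with $z_1\in W$ and $z_2\notin W$ are new. If $W=\{z_1\}$ the value is $2$. Otherwise moving $z_1$ out of $W$ removes $1$ from the cut, adds at most $1$, and gives an old cut. ∎

Let $e$ join distinct live nodes $p$ and $q$, with cyclic orders $(e,f_1,\dots,f_{2a})$ and $(e,g_1,\dots,g_{2b})$. *Resolving* $e$ has two outcomes. In the first, $p$ and $q$ are replaced by the nodes of degree two

$$\{e,f_1\},\{f_2,f_3\},\dots,\{f_{2a},e\}\qquad\text{and}\qquad\{g_1,g_2\},\dots,\{g_{2b-1},g_{2b}\}.$$

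Both ends of $e$ are thereby drawn to the side of $p$. In the second outcome the roles of $p$ and $q$ are exchanged. Each consecutive pair at $p$ or $q$ occurs in exactly one outcome, so $x^N$ is the midpoint of the two resulting vectors.

For an integral vector $c$, let $\gamma(p)\in\mathbb Z/2\mathbb Z$ be the sum of $c_{ef}$ over the consecutive pairs at $p$. Then

$$2c^{T}x^N\equiv\sum_{p\text{ live}}\gamma(p)\pmod2.\tag{5.3}$$

Resolving an edge removes two terms from this sum and leaves the others unchanged.

**Theorem 5.4.** *Let $C$ be an ample clique tree in $K_n$, with at least $12\tau^2s$ cities outside $C$. Then some point of $(P^n)^{[\tau-1]}$ violates* (2.3).

*Proof.* Put $t=\tau-1$. In parts 1–5 we use only some of the cities, and $P$ denotes the subtour relaxation on these. The rest are inserted in part 6.

**1. The initial network.** We replace each node of $D(C)$ by a *piece*. The edges of $D(C)$ are retained and are called *links*.

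A pendent tooth remains a node of degree two.

A handle, or a nonpendent tooth with exactly two nonprivate cities, has an odd number $m\ge3$ of links $e_1,\dots,e_m$. It becomes a *small piece*. This is a single node, with zero, one or two loops $z,z'$, and one of the cyclic orders

$$(e_1,\dots,e_m),\qquad(z,e_1,e_2,z,e_3,\dots,e_m),\qquad(z,e_1,z',e_2,z,e_3,\dots,e_m,z').\tag{5.5}$$

A handle takes the first, second or third order according as it has zero, one or more private cities. By Definition 2.4(1), the second order occurs only with $m\ge5$. A tooth takes the first order if it has one private city, and the third otherwise.

Every other tooth, and the root, becomes a *large piece*. For a node with $m$ links this is built as follows.

- Take $m$ *terminals*, one for each link, and $2t$ *core nodes*. Join the core nodes to each other and to all terminals by edges called *bars*.
- Give a terminal or core node that meets $j$ bars and links $j+1$ further edge-ends, called *stubs*. Order its ends so that of any two consecutive ones at least one is a stub.
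- There are $2w$ stubs, where $w=2t^2+2tm+m$. Pair them arbitrarily and join each pair by a *wire*, a path with $t+2$ inner nodes.
- Take a cycle of length $w(t+2)$, the *ring*. Match its nodes to the inner nodes of the wires by edges called *chords*.

The bars will carry parity between the terminals, and the chords will maintain connectivity.

There are at most $w$ bars, so a large piece has at most $w(3t+8)$ inner edges. For a tooth we have $m\le\tau+1$, since the handles meeting it are pairwise adjacent in $\Gamma(C)$. The number of inner edges is then at most

$$(4\tau^2-3\tau+1)(3\tau+5)\le16\tau^3.$$

For the root, $m=s\ge2t$ gives $w\le(3\tau-2)s$. Its inner edges and links together number at most

$$(3\tau-2)(3\tau+5)s+s\le12\tau^2s.$$

**2. The cities.** Identify the link $HT$ with a city of $H\cap T$. Identify the inner edges of a piece with private cities of its clique or, for the root, with cities outside $C$. The link $T\infty$ is a private city of $T$ if the piece of $T$ has no inner edge, and a city outside $C$ otherwise. By part 1 there are enough cities. Call the resulting network $N_0$.

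Let $K$ be a clique. A link at $K$ that is a city of $K$ contributes $1$ to $x^{N_0}(\delta(K))$, at its far end. A link at $K$ that is not a city of $K$ contributes $1$, at its near end. There are no other contributions. So $d(K)$ is the degree of $K$ in $D(C)$, and

$$f_C(x^{N_0})=2(r+s-1)+s=2r+3s-2.$$

Thus $x^{N_0}$ violates (2.3).

**3. Positions.** To *close* a live terminal is to resolve a bar joining it to a live core node. Starting from $(N_0,D(C))$, we allow three kinds of moves on a pair $(N,D)$.

(M1) Resolve a chord, or a bar between two live core nodes. Leave $D$ unchanged.

(M2) Close a live terminal whose link has the form $T\infty$. Subdivide the edge of $D$ that now represents this end of the link.

(M3) Resolve a link with two live ends, and delete it from $D$. If one end is a handle $H$, also close all terminals on the other links of $H$, with no further change to $D$.

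A terminal on a link of a handle is live exactly as long as that handle is. Each move uses at most two core nodes of any piece. So after fewer than $t$ moves every large piece still has a live core node. Also, the number of live nodes in the piece of $v$ always has the parity of $\deg_D(v)$.

For $0\le\ell\le t$, call $(N,D)$ a *position of level $\ell$* if it arises by at most $t-\ell$ moves, with any outcomes, and $D$ is $\ell$-safe. Such a position also has every smaller level. By Lemma 4.2 the initial pair has level $t$. We prove by induction on $\ell$ that

$$x^N\in P^{[\ell]}\quad\text{for every position }(N,D)\text{ of level }\ell.\tag{5.6}$$

**4. Level zero.** We check the hypotheses of Lemma 5.1.

Consider a large piece. A resolved chord has become an edge of the ring or of its wire, and every wire retains at least two unresolved chords. The ring, the unresolved chords, and the portion of each wire between its first and last unresolved chord form a 2-connected graph. The remaining portions of the wires are $2w$ *tails*. They start at distinct nodes of this graph and end in the stubs.

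Every live terminal or core node has at least two stubs. Every node of degree two that has replaced one has at least one stub. So we can add, as open ears, first the tails ending at nodes with two or more stubs, and then each bar with any tails needed to reach its ends. A resolved link drawn into the piece is treated as a bar. The tails left over lead to unresolved links. Thus the piece has a 2-connected *body*, which the unresolved links leave from distinct nodes, either directly or along disjoint paths.

Next consider a small piece at which a link has been resolved. We claim that it has become a set of paths pairing its other links. A cycle could use only $z$, $z'$ and the resolved link. In (5.5) the two ends of a loop are separated by at least two other ends in both directions, so a cycle must use both $z$ and $z'$. This requires the first and last ends of the third order to be paired, and the other ends of $z$ and $z'$ to be joined through $e_2$. But the outcome that draws in $e_2$ pairs the first end with $e_1$. This proves the claim.

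Now delete the loops at live nodes and shrink each body to a node. Apart from the root, the resulting graph is a forest. Every node other than the root has degree at least two, because $D$ is $0$-safe. Hence every edge lies on a cycle through the root. When the shrinking is undone, these cycles extend to open ears on the body of the root. Each meets any other body it visits in at least two nodes. So $N$ without its loops is 2-connected.

The condition on loops is evident from (5.5). Hence $x^N\in P$.

**5. The induction step.** Let $(N,D)$ have level $\ell\ge1$, and let $c$ be integral. By (1.1) we must write $x^N$ as a convex combination of points of $P^{[\ell-1]}$ on which $c$ takes integral values. If $c^{T}x^N$ is an integer, $x^N$ itself will do. So assume that the sum in (5.3) is odd.

The *parity* of a move is the sum of $\gamma$ over the live nodes it removes. If a move of odd parity leaves an $(\ell-1)$-safe diagram, its outcomes provide the required points, by (5.3) and induction. Suppose there is no such move.

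Then all moves (M1) are even. So the ends of each unresolved chord have equal $\gamma$, and the live core nodes of a large piece $v$ have a common value $\beta(v)$. Call a live terminal $a$ of this piece *stray* if $\gamma(a)\ne\beta(v)$. Closing a terminal has odd parity exactly when the terminal is stray.

Extend $\beta$ to the other nodes of $D$, working modulo $2$. For a tooth $T$ whose piece is small and live, put $\beta(T)=\gamma(T)$. For a live handle $H$, let $\beta(H)$ be $\gamma(H)$ plus the number of stray terminals on its links. For all remaining nodes put $\beta=0$.

Let $J_0$ be the cut of $D$ between the nodes with $\beta=0$ and those with $\beta=1$. Let $A$ be the set of stray terminals on links of the form $T\infty$. Grouping the terms of (5.3) by pieces gives

$$1\equiv\sum_v\beta(v)\deg_D(v)+|A|\equiv|J_0|+|A|\pmod2.\tag{5.7}$$

Define $F$ as in §4. For $a\in A$, let $e_a$ be the edge of $D$ that move (M2) at $a$ would subdivide. This move is odd, so its diagram is not $(\ell-1)$-safe. By Proposition 4.6(b) there is an odd cut $J_a$ with $e_a\in J_a\subseteq F\cup\{e_a\}$. Let $J$ be the symmetric difference of $J_0$ and all the $J_a$. It is a cut, and by (5.7) it is odd. By Proposition 4.6(a) it contains an edge $e=uv\notin F$. Since $e\in J$,

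$$\beta(u)+\beta(v)+|\{a\in A:e_a=e\}|\equiv1\pmod2.\tag{5.8}$$

Every edge at a node whose degree equals its threshold belongs to $F$. So $e$ meets no subdividing node, no pendent tooth and no small piece that has ceased to be live. It is therefore an unsubdivided link with two live ends, and (M3) applies to it.

By the definition of $\beta$, the parity of this move is the left side of (5.8). Indeed, for $e=T\infty$ each stray end of $e$ is counted by the last term. For $e=HT$, all stray terminals involved in the move are counted in $\beta(H)$. So the move is odd, and by (4.3) it leaves an $(\ell-1)$-safe diagram. This contradiction proves (5.6).

**6. The remaining cities.** We insert these by stretching. By Lemma 5.2, the conclusions of parts 2 and 4 are unaffected. Part 5 also remains valid, with $\gamma$ computed on the pairs of cities that now carry the half units, provided every move still expresses the current point as an average of stretched outcomes.

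If an edge can never be resolved, we give the two half units at each of its ends to one tip of its path. This commutes with all moves. It applies to loops, ring edges and the two links of a pendent tooth. These account for all missing cities, except those of $H\cap T$ where $T$ has a large piece.

For such a link $HT$, let $a$ be its terminal. While $H$ is live, give each tip one of the two half units at $H$ and one of the two at $a$. Consider the move (M3) that removes $H$.

If this move resolves $HT$, each outcome gives one unit to each tip, as required. If it resolves another link, each of the two outcomes at $H$ gives one unit to one tip, and they choose different tips. The same is true of the two outcomes of closing $a$. We combine each outcome at $H$ with the outcome at $a$ that serves the other tip, and do so for all these terminals at once. The current point is the midpoint of the two stretched outcomes so obtained. After this move the link is never touched again.

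Hence (5.6) holds for the stretched points. The stretched initial point lies in $(P^n)^{[\tau-1]}$ and violates (2.3). ∎

## 6. The relationship of the three relaxations

We first transfer the lower bound from $P^n$ to the other two relaxations.

**Lemma 6.1.** *If an affine map $\varphi$ with integral coefficients takes $Q$ into $R$, then it takes $Q^{[\ell]}$ into $R^{[\ell]}$ for all $\ell$.*

*Proof.* For integral $c$, the function $c^{T}\varphi(z)$ is an integral linear function plus an integer. The case $\ell=1$ now follows from (1.1), and the general case by iteration. ∎

*Proof of Theorem 2.5.* By Proposition 3.1, it remains to show that the split rank is at least $\tau$. For (c) this is Theorem 5.4.

For (b), regard $C$ as a clique tree in $K_{n'}$ with $n'$ large. Restriction to the edges of $K_n$ takes $P^{n'}$ into $\tilde P^n$ and preserves $f_C$. Apply Theorem 5.4 and Lemma 6.1.

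For (a), replace each private city and each city outside $C$ by a large set of copies. This gives a clique tree in some $K_{n'}$ that has the same handle graph and satisfies the hypotheses of Theorem 5.4. Let $V_v$ be the set of copies of $v$, with $V_v=\{v\}$ for the other cities. The map

$$x'_{uv}=x(V_u:V_v),\qquad y_v=|V_v|-x(E(V_v))$$

takes $P^{n'}$ into $G^n$ and preserves the left side of (2.3). Apply Lemma 6.1 again. ∎

Parts (b) and (c) need some hypothesis on the cliques, although ours is not always necessary. Let $C_{r,p}$ have a central tooth $T$ consisting of $v_1,\dots,v_r$ and $p$ private cities, handles $H_i=\{v_i,a_i,b_i\}$, and pendent teeth $\{a_i,a_i'\}$ and $\{b_i,b_i'\}$. Its handle graph is complete, so $\tau=r$.

**Proposition 6.2.** (a) *For all $n\ge16$, the inequality of $C_{3,1}$ has Chvátal rank at most two with respect to $\tilde P^n$ and $P^n$.*

(b) *For $r\ge2$ and $n=6r+2$, the inequality of $C_{r,r+2}$ has Chvátal rank and split rank $r$ with respect to $P^n$.*

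*Proof.* (a) Let $u$ be the private city of $T$. Put

$$g=\sum_{i=1}^3\bigl(x(E(H_i))+x_{a_ia_i'}+x_{b_ib_i'}\bigr),\qquad h=x(E(T)),\qquad\omega=\sum_{i=1}^3x_{uv_i}.$$

The clique tree inequality reads $g+h\le12$. The degree constraints on the handles and the six bounds $x_{a_ia_i'},x_{b_ib_i'}\le1$ give $2g+2h-\omega\le24$.

Each $H_i$ forms a comb with its two pendent teeth and the tooth $\{u,v_i\}$. These three comb inequalities sum to $g+\omega\le12$. Using $T$ as the third tooth instead gives $g+3h\le18$.

Adding the three inequalities with weights $2,2,1$ yields $7(g+h)\le90$. Combs have rank at most one, so a second rounding gives $g+h\le12$.

(b) Take a network with an outer cycle whose edges are $a_i',a_i,b_i,b_i'$ for $i=1,\dots,r$, in this order, and an inner cycle of $r+1$ edges. Join the cycles by $r+1$ disjoint chords. The chord $v_i$ starts between $a_i$ and $b_i$, and the last chord starts between $b_r'$ and $a_1'$. The last chord and the inner cycle supply the private cities of $T$. The associated point has $f_C=8r+1$, while (2.3) requires $8r+2$.

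The network stays 2-connected as long as two chords are unresolved. If the sum (5.3) is odd, some unresolved chord has different values of $\gamma$ at its ends, and resolving it makes the sum even. By Lemma 5.1 and induction, the point survives $r-1$ split closures. Proposition 3.1 gives the matching upper bound. ∎

## 7. Concluding remarks

Under the hypotheses of Theorem 2.5, removing handles in an optimal order is a cutting-plane proof of minimum depth, and split cuts do not save a single round. The blocks of a handle graph are complete, and the tree-depth of such graphs can be found in polynomial time (Hung 2008). So in these cases the rank can be computed efficiently.

We have not determined the rank with respect to $\tilde P^n$ or $P^n$ for clique trees that are not ample, nor with respect to $P^n$ when few cities lie outside the clique tree. Proposition 6.2 suggests that a number of private cities linear in the number of handles meeting a tooth might suffice. We do not know whether Definition 2.4(1) is needed. The main remaining question is whether small cliques can lower the rank below $\tau$ by more than a constant factor.
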